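# Sparse Recovery with Randomly Signed Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the entries of an $m\times N$ matrix, $m\le N$, have arbitrary nonzero magnitudes and independent random signs. We prove that, if $m\ge Cs^{3/2}\ln(2N)$, then with high probability one deterministic algorithm recovers every $s$-sparse vector from its measurements, even when $s$ of them are corrupted. The algorithm takes rational data and runs in polynomial time. The constant $C$ is absolute, so no moment condition and no relation between the distributions of the entries is needed. If the magnitudes lie in $[1,\kappa]$, any one fixed real $s$-sparse vector is recovered with high probability from $m\ge Cs\ln(2N\kappa)$ uncorrupted measurements, in a number of arithmetic operations polynomial in $N$ and $\kappa$. Both results apply to matrices for which every weighted $\ell_1$-minimization fails at sparsity two.

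**Key Words:** compressed sensing, sparse recovery, random signs, heavy tails, multiplicative weights.

## 1 Introduction

How random must a matrix $A\in\mathbb R^{m\times N}$ be for a sparse vector $\mathbf x$ to be computable from $A\mathbf x$? Since the works of Donoho [6] and of Candès and Tao [4], the usual answer has involved $\ell_1$-minimization together with conditions on the size of the entries. Foucart and Lai [8] showed that $m\ge Cs\ln(eN/s)$ measurements suffice when the entries are independent and pre-Gaussian. The distributions may differ from entry to entry, provided they obey common upper and lower moment bounds.

For identically distributed rows, Lecué and Mendelson [13] reduced the requirement to about $\ln N$ moments and a small-ball condition, see also [5]. They proved that, with a fixed number of moments, $\ell_1$-minimization may need a power of $N$ measurements, although $\ell_0$-minimization does not. Mendelson [17] showed that normalizing the columns is no remedy. Other efficient methods treat particular distributions, such as stable [14] or sparse Bernoulli ones [1], or again assume moment bounds [9, 16]. The semi-random model of [11] lets an adversary add rows to a good matrix, so a good submatrix is still present.

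This paper removes the conditions on the size of the entries and keeps only their symmetry. We consider

$$a_{ij}=\varepsilon_{ij}b_{ij},\tag{1}$$

where the $b_{ij}\ge0$ are fixed and the $\varepsilon_{ij}$ are independent uniform signs. Conditioning on the magnitudes reduces to (1) every matrix with independent symmetric entries, and also every matrix with independent unconditional rows or columns.

Our main result, Theorem 7.1, assumes only that each column has at least $Cs^{3/2}\ln(2mN)$ nonzero entries. It gives, for rational data, a polynomial-time decoder that with high probability recovers all $s$-sparse vectors at once. The number of measurements does not depend on the magnitudes in the matrix or in the vector. To our knowledge, no published result gives an efficient decoder for this class. Theorem 7.2 lowers the factor $s^{3/2}$ to $s$ for a fixed vector, when the magnitudes are polynomially bounded and enough of them are bounded below. We do not know whether the exponent $3/2$ can be lowered in Theorem 7.1.

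The starting point is the distribution-dependent norm of [8]. For the model (1), the contribution of row $i$ to that norm is

$$\mathbf E|(A\mathbf v)_i|\asymp\rho_i(\mathbf v):=\Big(\sum_j b_{ij}^2v_j^2\Big)^{1/2}.$$

In [8], all these quantities are comparable to $\|\mathbf v\|_2$. Here they are unrelated to one another and depend on the unknown support. Our decoder therefore predicts the scale of each row from the preceding rows, and only then uses the sign of that measurement.

Several tools are borrowed. The prediction rule adapts Littlestone's Winnow [15], and the update in Section 6 is of exponentiated-gradient type [12]. Correlating columns with signs of residuals is done in [9]. The passage to all sparse vectors is a sample compression argument in the sense of [7]. The search by weighted medians goes back to [10, 3].

Section 2 collects auxiliary facts. Section 3 analyzes the predicted scales for one vector. Section 4 derives a property valid for all sparse vectors, which takes the place of the Restricted Isometry Property, and Section 5 shows that it implies recovery. Section 6 supplies the additional tool for a fixed vector. The main theorems are assembled in Section 7. The letters $c,C$ denote positive absolute constants, which may change from line to line.

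## 2 Preliminary Results

**Definition 2.1** *A matrix of the form* (1) *is called randomly signed.*

The following variant of the construction in [17] explains why we leave $\ell_1$-minimization.

**Proposition 2.1** *If $N\ge3m$, there are magnitudes $b_{ij}\in[1,8m]$ with the following property. For every choice of signs and of positive weights $\omega_j$, some $2$-sparse $\mathbf x$ does not minimize $\sum_j\omega_j|z_j|$ subject to $A\mathbf z=A\mathbf x$.*

**Proof.** Let the first $3m$ columns form square blocks $P,P',D$ with diagonal magnitudes $8m,8m,2m$. Let all other magnitudes be $1$. Then $\|P\mathbf w\|_1\ge7m\|\mathbf w\|_1$ and $\|D\mathbf w\|_1\ge m\|\mathbf w\|_1$ for all $\mathbf w$.

Let $\omega$ be the largest weight in $P,P'$, let $\omega'$ be the largest weight in $D$, and suppose that all $2$-sparse vectors are minimizers. A column of $D$ has $\ell_1$-norm at most $3m$. Expressing it through $P$ gives $\omega'\le3\omega/7$. For a suitable sign, the sum or difference of the $i$th columns of $P$ and $P'$ has $\ell_1$-norm at most $2m$. Expressing it through $D$ gives $\omega\le2\omega'$, a contradiction. ∎

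**Lemma 2.1** *Let $Y=\sum_j\varepsilon_jc_j$ and $\rho=\|\mathbf c\|_2$. Then*

$$\mathbf P(|Y|\ge\|\mathbf c\|_\infty)\ge\tfrac12,\qquad \mathbf P(Y^2\ge\rho^2/2)\ge\tfrac1{12},\qquad \mathbf E|Y|\ge\rho/\sqrt2 .$$

*If $f$ is a function of the signs with $|f|\le1$ and $X=fY$, then $\mathbf Ee^{\mu(X-\mathbf EX)}\le e^{2\mu^2\rho^2}$ for all real $\mu$.*

**Proof.** The first bound follows by flipping the sign of the largest term. The second is the Paley–Zygmund inequality, since $\mathbf EY^4\le3\rho^4$. The third is Khintchine's inequality with the constant of [19]. With $X'$ an independent copy of $X$, convexity gives

$$\mathbf Ee^{\mu(X-\mathbf EX)}\le\mathbf E\cosh(\mu(X-X'))\le\mathbf E\cosh(2\mu X)\le\mathbf E\cosh(2\mu Y)\le e^{2\mu^2\rho^2}.\qquad∎$$

We write $\mathbf E_i$ for the expectation conditional on what precedes step $i$.

**Lemma 2.2** *Let $\Lambda,\lambda>0$.*

1. *If the $\xi_i\in[0,1]$ are adapted, each of the inequalities $\sum\xi_i\le2\sum\mathbf E_i\xi_i+\Lambda$ and $\sum\xi_i\ge\frac12\sum\mathbf E_i\xi_i-\Lambda$ fails with probability at most $e^{-\Lambda}$.*
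2. *If the $X_i$ are adapted, the $q_i$ are predictable, and $\mathbf E_ie^{\mu X_i}\le e^{2\mu^2q_i}$ for all $\mu$, then $|\sum X_i|\le\lambda\sum q_i+2\Lambda/\lambda$ with probability at least $1-2e^{-\Lambda}$.*

**Proof.** Apply Markov's inequality to the exponential supermartingales. In the first case, use $e^\xi\le1+2\xi$ and $e^{-\xi}\le1-\xi/2$. In the second, take $\mu=\pm\lambda/2$. ∎

**Lemma 2.3** *Let $f_1,\dots,f_M$ be linear forms on $\mathbb R^n$ and let $\mathbf w\in\mathbb R^n$. There is $\mathbf w^*$ with $\operatorname{sgn}f_l(\mathbf w^*)=\operatorname{sgn}f_l(\mathbf w)$ for all $l$, which is the solution of least Euclidean norm of a system of at most $n$ equations $f_l=\sigma_l$, $\sigma_l\in\{0,\pm1\}$. In particular, the forms have at most $(3M+1)^n$ sign patterns.*

**Proof.** Put $\sigma_l=\operatorname{sgn}f_l(\mathbf w)$. Consider the polyhedron defined by $f_l=0$ when $\sigma_l=0$ and by $\sigma_lf_l\ge1$ otherwise. It contains a multiple of $\mathbf w$. Its point $\mathbf w^*$ of least norm lies in the span of the normals of the active constraints. Keep active constraints whose normals form a basis of this span. ∎

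## 3 Predicting the Scale of a Row

In Sections 3 and 4, $k$ is a positive integer, every column of $A$ has at least $d\ge6$ nonzero entries, and $L:=\ln(2mN)$.

Put $\ell=\lceil\log_2m\rceil$. For $a\in[0,\infty]$, let $\varphi(a)$ be the largest element of $\{0,2^{-\ell},\dots,1/2,1\}$ not exceeding $a$. Then

$$\tfrac12\min(1,a)-\tfrac1m\le\varphi(a)\le\min(1,a),\qquad\varphi(2a)^2\le4\varphi(a)^2+m^{-2}.\tag{2}$$

We agree that $0/0=0$ and that $a/0=\infty$ for $a>0$.

The following procedure reads a vector $\mathbf r\in\mathbb R^m$ one entry at a time. It maintains *candidates* $\gamma$, each with a column $j(\gamma)$, a value $u_\gamma>0$, and a weight $w_\gamma>0$. There are none at the start. At row $i$, it takes three steps.

1. Let $t_i$ be the largest $t>0$ such that $\sum_\gamma w_\gamma\varphi(b_{i,j(\gamma)}u_\gamma/t)^2\ge1$, and let $t_i=0$ if there is no such $t$. Set $\varphi_{i\gamma}=\varphi(b_{i,j(\gamma)}u_\gamma/t_i)$. For a candidate not yet created, set $\varphi_{i\gamma}=0$.
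2. If $r_i\ne0$ and $|r_i|\ge t_i$, call the row *high* and multiply each $w_\gamma$ by $1+\varphi_{i\gamma}^2$. If $0<|r_i|<t_i$, call it *low* and multiply each $w_\gamma$ by $1-\varphi_{i\gamma}^2/100$.
3. If $r_i\ne0$, create a candidate $(i,j,l)$ for each $j$ with $b_{ij}>0$ and each $0\le l\le\ell$. It has column $j$, value $2^{-l}|r_i|/b_{ij}$, and weight $1/D$, where $D=mN(\ell+1)$.

The sum in Step 1 is a nonincreasing, left-continuous step function of $t$. Hence a positive $t_i$ equals $2^lb_{i,j(\gamma)}u_\gamma$ for some $\gamma$ and some $0\le l\le\ell$.

The total weight created is at most $1$. By induction on $i$, the total weight stays below $1+5m\le m^2$, and

$$\sum_\gamma w_\gamma\varphi_{i\gamma}^2\le5.\tag{3}$$

Indeed, for $t_i>0$ this follows from (2), because the sum in Step 1 is less than $1$ at $2t_i$. For $t_i=0$, the left-hand side is less than $1$. In turn, (3) shows that a high row adds at most $5$ to the total weight. A low row removes at least $1/100$.

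Now fix a nonzero $k$-sparse vector $\mathbf v$ and a set $X$ of at most $5k$ rows. Fix the numbers $r_i$, $i\in X$, arbitrarily. For the other rows, called *regular*, let $r_i=(A\mathbf v)_i$. We use the notation

$$c_{ij}=b_{ij}|v_j|,\qquad\rho_i=\rho_i(\mathbf v),\qquad n=\operatorname{card}\{i\notin X:\rho_i>0\}\ge d-5k.$$

For a regular row, put $\alpha_{ij}=\mathbf E[\varepsilon_{ij}\operatorname{sgn}r_i]$. By monotonicity of the sign function, $\alpha_{ij}v_j\ge0$, and $\alpha_{ij}=0$ if $v_j=0$. Moreover,

$$\sum_jc_{ij}|\alpha_{ij}|=\mathbf E|r_i|\ge\rho_i/\sqrt2.\tag{4}$$

For $j\in\operatorname{supp}\mathbf v$, let $\gamma_j$ be the first candidate in column $j$ whose value lies in $(|v_j|/2,|v_j|]$, if there is one. We say that $j$ is *covered* at row $i$ if $\gamma_j$ was created at an earlier row. Set $\psi_{ij}=\varphi_{i\gamma_j}$ for covered $j$, set $\psi_{ij}=0$ otherwise, and let $Q_i=\sum_j\psi_{ij}^2\le k$. All these quantities, as well as $t_i$, are predictable.

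**Theorem 3.1** *There is an absolute constant $c_0>0$ such that, if $kL\le\Lambda\le c_0d/\sqrt k$, then with probability at least $1-4e^{-\Lambda}$,*

$$\sum_{i\notin X}\sum_j|\alpha_{ij}|\psi_{ij}\ge10^{-7}n\qquad\text{and}\qquad\sum_{i=1}^mQ_i\le C(n+k\Lambda).\tag{5}$$

**Proof.** Taking $c_0$ small makes $\Lambda$, $k^{3/2}$, and $1$ as small as we wish compared with $n\le m$. We use the first part of Lemma 2.2 four times.

*The scales are often small enough.* A regular row with $\rho_i>0$ has $r_i\ne0$ with conditional probability at least $1/2$. So at least $n/4-\Lambda$ rows are high or low. Since the total weight is nonnegative,

$$\tfrac1{100}\operatorname{card}\{\text{low rows}\}\le1+5\operatorname{card}\{\text{high rows}\}.$$

It follows that at least $4\cdot10^{-4}n$ rows are high.

By Chebyshev's inequality, a regular row with $t_i>100\rho_i>0$ is high with conditional probability at most $10^{-4}$. At most $2\cdot10^{-4}n+\Lambda$ such rows are high. Hence at least $2\cdot10^{-4}n-\Lambda-5k$ regular rows satisfy

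$$\rho_i>0\qquad\text{and}\qquad t_i\le100\rho_i.\tag{6}$$

*The relevant coordinates are soon covered.* Call a regular row *blind* if the sum of the $c_{ij}$ over the uncovered $j\in\operatorname{supp}\mathbf v$ exceeds $\rho_i/4$. Such a row has an uncovered $j$ with $c_{ij}>\rho_i/(4k)$. With conditional probability at least $1/2$,

$$c_{ij}\le|r_i|\le\sqrt k\,\rho_i\le4k^{3/2}c_{ij}\le mc_{ij},$$

and then $\gamma_j$ is created at this row. This can happen at most $k$ times, so there are at most $4k+4\Lambda$ blind rows.

Thus at least $10^{-4}n$ regular rows satisfy (6) and are not blind. In such a row, (2) gives $\psi_{ij}\ge c_{ij}/(400\rho_i)-1/m$ for every covered $j$. By (4),

$$\sum_j|\alpha_{ij}|\psi_{ij}\ge\frac{1/\sqrt2-1/4}{400}-\frac km\ge10^{-3}.$$

This proves the first inequality of (5).

*The scales are seldom too small.* We have $t_i^2Q_i\le\rho_i^2$, and $Q_i=0$ when $\rho_i=0$. By Lemma 2.1, a regular row with $Q_i\ge2$ is high with conditional probability at least $1/12$. Applying Lemma 2.2 to $Q_i/k$ times the indicator that such a row is high, we obtain

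$$\sum_{i\text{ high}}Q_i\ge\frac1{24}\Big(\sum_iQ_i-2n-5k^2\Big)-k\Lambda.$$

On the other hand, the weight of each $\gamma_j$ starts at $1/D$ and never exceeds $6m$. Taking logarithms and summing over $j$ gives

$$\ln2\sum_{i\text{ high}}Q_i-\frac1{50}\sum_iQ_i\le k\ln(6mD)\le CkL.$$

Since $(\ln2)/24>1/50$ and $\Lambda\ge kL$, the second inequality of (5) follows. ∎

## 4 Guides for All Sparse Vectors

**Definition 4.1** *A vector $\mathbf h\ne0$ is a guide for $\mathbf v$ if*

$$\sum_{j:\,h_jv_j\le0}|h_j|\le\tfrac14\|\mathbf h\|_1.$$

After running the procedure of Section 3 on $\mathbf r$, give each candidate $\gamma$ and each sign $\sigma$ the score

$$Z(\gamma,\sigma)=\sum_{i=1}^m\Big(\sigma\,\varepsilon_{i,j(\gamma)}\operatorname{sgn}(r_i)\,\varphi_{i\gamma}-\lambda\varphi_{i\gamma}^2\Big).$$

In each column $j$, choose a pair $(\gamma,\sigma)$ of largest score, breaking ties by a fixed order, and put

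$$h_j(\mathbf r)=\sigma\max\{Z(\gamma,\sigma)-\tau,0\}.$$

Put $h_j(\mathbf r)=0$ if the column has no candidate. Here $\lambda=1/(C_2\lceil\sqrt k\rceil)$ and $\tau$ is an integer between $C_1L/\lambda$ and $2C_1L/\lambda$. The absolute integer constants $C_1,C_2$ are chosen in the proof below. Note that $\mathbf h(0)=0$, and that $\mathbf h(\mathbf r)$ is computed from $A,\mathbf r,k$ in polynomial time.

**Theorem 4.1** *Let $A$ be randomly signed, with at least $d\ge Ck^{3/2}L$ nonzero entries in each column. With probability at least $1-\exp(-cd/\sqrt k)$, the vector $\mathbf h(A\mathbf v+\mathbf e)$ is a guide for $\mathbf v$ for all nonzero $k$-sparse $\mathbf v\in\mathbb R^N$ and all $k$-sparse $\mathbf e\in\mathbb R^m$.*

**Proof.** Put $\Lambda=c_2d/\sqrt k$, where $c_2\le c_0$ is chosen later. By the hypothesis on $d$, we may assume that $\Lambda/(kL)$ is as large as we wish.

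*Step 1: small sets of rows.* For a set $X$ of at most $5k$ rows and a set $J$ of $q\ge1$ columns, consider all arrays

$$g_{ij}=\theta_i\sigma_j\,\varphi(b_{ij}u_j/t_i)\,\mathbf 1_{\{i>p_j\}},\qquad i\in X,\ j\in J,$$

with $\theta_i\in\{0,\pm1\}$, $\sigma_j=\pm1$, $u_j>0$, $t_i\ge0$, and $1\le p_j\le m$. The values of $\varphi$ are determined by the signs of the forms $b_{ij}u_j-2^{-l}t_i$, which involve at most $5k+q$ variables. By Lemma 2.3, there are at most $e^{C(k+q)L}$ arrays for a given $q$, counting the choices of $X$ and $J$. This collection does not depend on the signs of $A$.

Lemma 2.2 and a union bound give an event $\mathcal E$, of probability at least $1-2e^{-\Lambda}$, on which all these arrays satisfy

$$\Big|\sum_{i,j}\varepsilon_{ij}g_{ij}\Big|\le\lambda\sum_{i,j}g_{ij}^2+\frac{C(\Lambda+qL)}\lambda.\tag{7}$$

*Step 2: one vector.* Take $\mathbf v,X,\mathbf r$ as in Section 3. For a family $\Gamma$ of $q\ge1$ pairs $(\gamma,\sigma)$ in distinct columns, let $Z(\Gamma)$ be the sum of their scores, and let

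$$Q(\Gamma)=\sum_i\sum_\Gamma\varphi_{i\gamma}^2,\qquad M(\Gamma)=\sum_{i\notin X}\sum_\Gamma\sigma\,\alpha_{i,j(\gamma)}\varphi_{i\gamma}.$$

Candidates are indexed by triples, so there are at most $(2D)^q$ such families. For each of them, the coefficients $\varphi_{i\gamma}$ are predictable. The contribution of a regular row to $Z(\Gamma)+\lambda Q(\Gamma)$ is a Rademacher sum multiplied by $\operatorname{sgn}r_i$. Its conditional mean is the corresponding term of $M(\Gamma)$.

Apply Lemma 2.1 and the second part of Lemma 2.2 to the regular rows, with $\Lambda+q\ln(4D)$ in place of $\Lambda$. Apply (7) to the rows in $X$. Outside an event of probability at most $2e^{-\Lambda}$, and provided $\mathcal E$ holds, all families satisfy

$$|Z(\Gamma)+\lambda Q(\Gamma)-M(\Gamma)|\le\lambda Q(\Gamma)+\frac{C_1(\Lambda+qL)}\lambda.\tag{8}$$

This fixes $C_1$, independently of $\lambda$.

First take the pairs selected in the columns where $h_j\ne0$ and $h_jv_j\le0$. For this family, $M(\Gamma)\le0$. Subtracting $q\tau$ in (8) yields

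$$\sum_{j:\,h_jv_j\le0}|h_j|\le C_1\Lambda/\lambda.\tag{9}$$

Next take the pairs $(\gamma_j,\operatorname{sgn}v_j)$. If (5) holds, then (8) gives

$$\|\mathbf h\|_1\ge Z(\Gamma)-k\tau\ge10^{-7}n-C\lambda(n+k\Lambda)-C\Lambda/\lambda.\tag{10}$$

Choose $C_2$ so large that $C\lambda\le10^{-7}/4$. Both $\lambda k\Lambda$ and $\Lambda/\lambda$ are then at most a constant times $\sqrt k\,\Lambda=c_2d\le2c_2n$. For $c_2$ small, (9) and (10) show that $\mathbf h$ is a guide for $\mathbf v$.

Thus, for this fixed vector, the conclusion holds on $\mathcal E$ except on an event whose probability, conditional on the rows in $X$, is at most $6e^{-\Lambda}$.

*Step 3: all vectors.* The procedure uses $\mathbf r$ only through the signs of its entries and through comparisons among the numbers

$$|r_p|\qquad\text{and}\qquad2^l\,\frac{b_{ij}}{b_{pj}}\,|r_p|,\qquad|l|\le\ell,\ b_{pj}>0.$$

These comparisons determine which number is selected as $t_i$, all the $\varphi_{i\gamma}$, and all the weights. Hence, for a given $A$, the vector $\mathbf h(\mathbf r)$ is determined by the signs of a collection $\mathcal F$ of at most $e^{CL}$ linear forms in $\mathbf r$. Each form involves at most two entries of $\mathbf r$, and $\mathcal F$ depends only on the magnitudes $b_{ij}$.

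Let $\mathbf v,\mathbf e$ have supports $S,O$. Apply Lemma 2.3 in $\mathbb R^S\times\mathbb R^O$ to the coordinates $v_j$ and to the forms $f(A\mathbf v+\mathbf e)$, $f\in\mathcal F$. We obtain $(\mathbf v^*,\mathbf e^*)$ such that

$$\operatorname{sgn}\mathbf v^*=\operatorname{sgn}\mathbf v,\qquad\mathbf h(A\mathbf v^*+\mathbf e^*)=\mathbf h(A\mathbf v+\mathbf e).$$

It therefore suffices to treat $(\mathbf v^*,\mathbf e^*)$.

This pair is described by $S$, $O$, and a list of at most $2k$ forms with right-hand sides in $\{0,\pm1\}$. There are at most $e^{CkL}$ descriptions. Fix one, and let $X$ consist of $O$ and of the at most $4k$ rows involved in its forms. Conditionally on the rows in $X$, the pair $(\mathbf v^*,\mathbf e^*)$ and the values $(A\mathbf v^*+\mathbf e^*)_i$, $i\in X$, are fixed. The other rows still have independent signs. Ignoring the description if its system is inconsistent or gives $\mathbf v^*=0$, we may apply Step 2.

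The total failure probability is at most $2e^{-\Lambda}+6e^{CkL-\Lambda}\le e^{-\Lambda/2}$. ∎

## 5 Sparse Recovery

This section is deterministic. The *height* of a fraction in lowest terms is the larger of the absolute values of its numerator and denominator.

**Theorem 5.1** *Suppose that $A$ satisfies the conclusion of Theorem 4.1 with $k=5s$. Let $\mathbf y=A\mathbf x+\mathbf e$, where $\mathbf x$ and $\mathbf e$ are $s$-sparse.*

1. *If the entries of $\mathbf x$ are fractions of height at most a given integer $H$, then $\mathbf x$ can be computed from $A,\mathbf y,s,H$ with a number of arithmetic operations and comparisons polynomial in $m,N,\ln H$.*
2. *If $A$ and $\mathbf y$ are rational, then $\mathbf x$ can be computed from $A,\mathbf y,s$ in time polynomial in the length of the input.*

**Proof.** Since $\mathbf h(0)=0$ is not a guide,

$$A\mathbf v\text{ is not }k\text{-sparse for any nonzero }k\text{-sparse }\mathbf v.\tag{11}$$

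Let $\delta=1/(2H^2)$. For each integer $p$ with $|p|\le2H^3$, the interval $[(p-\frac12)\delta,(p+\frac12)\delta)$ contains at most one fraction of height at most $H$. Represent the interval by this fraction if it exists, and by $p\delta$ otherwise. The representatives form an ordered set $V$ containing every $x_j$. The $p$th one is found in polynomial time by continued fractions [18].

For each $j$, maintain positive weights $\pi_j$ on $V$, initially equal to $1/\operatorname{card}V$. Repeat the following steps.

1. Let $z_j$ be a median of $\pi_j$, for each $j$.
2. If $\mathbf z$ is not $4s$-sparse, let $\mathbf h=-\operatorname{sgn}\mathbf z$. If $\mathbf z$ is $4s$-sparse and $\mathbf y-A\mathbf z$ is $s$-sparse, output $\mathbf z$. In the remaining case, let $\mathbf h=\mathbf h(\mathbf y-A\mathbf z)$.
3. Normalize $\mathbf h$ so that $\|\mathbf h\|_1=1$. Multiply $\pi_j(u)$ by $1+|h_j|/2$ if $h_j(u-z_j)>0$, and by $1-|h_j|/2$ otherwise.

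By (11), any output equals $\mathbf x$. In each round without output, $\mathbf h$ is a guide for $\mathbf x-\mathbf z$. When $\mathbf z$ is not $4s$-sparse, this is because $\mathbf x$ vanishes on at least three quarters of the support of $\mathbf z$. Otherwise $\mathbf x-\mathbf z$ is nonzero and $5s$-sparse, so the hypothesis applies.

Since $z_j$ is a median, the total mass of $\pi_j$ never increases. Hence $\Phi=\sum_j\ln\pi_j(x_j)$ stays nonpositive. For $0\le a\le1$, we have $\ln(1+a/2)\ge0.4a$ and $\ln(1-a/2)\ge-0.7a$. Each round therefore increases $\Phi$ by at least

$$0.4\cdot\tfrac34-0.7\cdot\tfrac14=\tfrac18.$$

There are at most $8N\ln(4H^3+1)$ rounds without output. Each $\pi_j$ is piecewise constant and gains at most one breakpoint per round, so it can be stored and searched efficiently. This proves the first statement.

For the second, (11) shows that the submatrix of $A$ with columns in $\operatorname{supp}\mathbf x$ and rows outside $\operatorname{supp}\mathbf e$ is injective. By Cramer's rule, $\mathbf x$ is rational, with heights bounded by a computable $H$ whose logarithm is polynomial in the length of the input. All weights are products of polynomially many rationals of polynomial length. The algorithm thus runs in polynomial time. ∎

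## 6 Approximation of a Fixed Vector

For a fixed vector and a prescribed accuracy, the scales and the coordinates can be learned together in one pass.

**Theorem 6.1** *Let $A$ be randomly signed, with at most $m$ rows and with $b_{ij}\le\kappa$, where $\kappa\ge1$. Fix an $s$-sparse $\mathbf v$ with $\|\mathbf v\|_\infty\le1$, and let $0<\delta<1$ and $\Lambda>0$. From $A$ and $A\mathbf v$, with a number of operations polynomial in $m,N,\kappa/\delta$, one can compute a vector $\mathbf z^i$ for each row $i$ such that, with probability at least $1-4e^{-\Lambda}$,*

$$\max_jb_{ij}|v_j-z^i_j|\le\delta$$

*for all but at most $Cs\big(\Lambda+\ln(2mN\kappa/\delta)\big)$ rows.*

**Proof.** Let $G$ be the set of multiples of $\delta/(10mNs\kappa)$ in $[-1,1]$, and let $\bar{\mathbf v}\in G^N$ be obtained by rounding $\mathbf v$ toward zero. We maintain a probability measure $\pi_j$ on $G$ for each $j$. Initially, it is the mixture of the point mass at $0$ and the uniform measure, the latter having weight $1/(2N)$. The potential $\Phi=-\sum_j\ln\pi_j(\bar v_j)$ is nonnegative, and its initial value is at most $Cs\ln(2mN\kappa/\delta)$.

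*Preparing row $i$.* If more than $4s$ indices satisfy $\pi_j(0)\le1/2$, replace each of these measures by its average with the point mass at $0$. At most $s$ terms of $\Phi$ increase, each by $\ln2$, and more than $3s$ terms decrease by at least $\ln(3/2)$. So $\Phi$ decreases.

Let $z_j=z_j^i$ be a median of $\pi_j$. The vector $\mathbf z$ is now $4s$-sparse. Write $\chi(a)=\max\{-1,\min\{a,1\}\}$ and, for $t>0$,

$$\chi_j(u)=\chi\big(b_{ij}(u-z_j)/t\big),\qquad\mu_j=\int\chi_j\,d\pi_j,\qquad d_j=\chi_j-\mu_j,\qquad V(t)=\sum_j\int d_j^2\,d\pi_j.$$

Because $z_j$ is a median,

$$|\mu_j|\le\tfrac12,\qquad\mu_j^2\le\tfrac12\int\chi_j^2\,d\pi_j\le\int d_j^2\,d\pi_j.$$

In particular, $V(t)\ge V(t/2)/8$. Choose the smallest $t\in\{\delta/2,\delta,2\delta,\dots\}$ with $V(t)\le1$, and put $V=V(t)$. Then either $t=\delta/2$ or $V>1/8$.

*The update.* With $\theta=1/192$, set

$$f=\chi\Big(\frac{(A\mathbf v-A\mathbf z)_i}t-\sum_j\varepsilon_{ij}\mu_j\Big),\qquad g_j(u)=\varepsilon_{ij}d_j(u)f+\Big(d_j(u)^2-\int d_j^2\,d\pi_j\Big)\Big(\frac{f^2}4-\theta\Big).$$

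Multiply $\pi_j(u)$ by $1+\eta g_j(u)$, where $\eta\le1/6$ is a small absolute constant. Since $\int g_j\,d\pi_j=0$ and $|g_j|\le3$, the result is again a probability measure.

*The gain.* Put $\bar d_j=d_j(\bar v_j)$ and $Q=\sum_j\bar d_j^2$. Since $\bar{\mathbf v}-\mathbf z$ is $5s$-sparse and $\sum_j\mu_j^2\le V\le1$, we have $Q\le13s$. Using $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, we see that the update decreases $\Phi$ by at least $\eta Y-C\eta^2(Q+V)$, where

$$Y=f\sum_j\varepsilon_{ij}\bar d_j+(Q-V)\big(f^2/4-\theta\big).$$

Let $\bar Y$ be the same expression with $f$ replaced by

$$\bar f=\chi\Big(\sum_j\varepsilon_{ij}c_j\Big),\qquad c_j=b_{ij}(\bar v_j-z_j)/t-\mu_j.$$

The choice of $G$ gives $|f-\bar f|\le1/(5mN)$, hence $|Y-\bar Y|\le1/m$.

As $|\mu_j|\le1/2$, the numbers $c_j$ and $\bar d_j$ have the same sign, and $\frac12|\chi(c_j)|\le|\bar d_j|\le|c_j|$. Let $\Delta_j$ be half the difference between the values of $\bar f$ at $\varepsilon_{ij}=1$ and at $\varepsilon_{ij}=-1$. Then $\Delta_jc_j\ge0$ and $|\Delta_j|\le|\chi(c_j)|$. The function $\bar f$ is odd, so the Efron–Stein inequality [2], $\operatorname{Var}\bar f\le\sum_j\mathbf E_i\Delta_j^2$, gives

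$$\mathbf E_i\bar f^2\le2\sum_j\bar d_j\,\mathbf E_i\Delta_j=2\,\mathbf E_i\Big[\bar f\sum_j\varepsilon_{ij}\bar d_j\Big].$$

Lemma 2.1 also gives $\mathbf E_i\bar f^2\ge\min(1,Q)/24$. Recalling that $V\le1$, we derive

$$\mathbf E_i\bar Y\ge\frac{1+Q}4\,\mathbf E_i\bar f^2+\theta(V-Q)\ge\frac Q{96}+\theta(V-Q)=\theta(Q+V).\tag{12}$$

*Summing over the rows.* After centering, each of the two terms of $\bar Y$ satisfies the hypothesis of the second part of Lemma 2.2 with $q_i=s(Q+V)$. For the first term, this is Lemma 2.1. For the second, it is Hoeffding's lemma, since $|Q-V|\le13s$.

Take $\lambda=\theta/(4s)$ in Lemma 2.2. By (12), with probability at least $1-4e^{-\Lambda}$,

$$\sum_i\bar Y\ge\frac\theta2\sum_i(Q+V)-Cs\Lambda.$$

For $\eta$ small, the nonnegativity of $\Phi$ now implies

$$\sum_i(Q+V)\le Cs\big(\Lambda+\ln(2mN\kappa/\delta)\big).$$

Finally, a row with $Q+V<1/8$ has $t=\delta/2$ and $|\bar d_j|<1/2$ for all $j$. Hence $|\chi_j(\bar v_j)|<1$, that is, $b_{ij}|\bar v_j-z_j|<\delta/2$. Adding the rounding error completes the proof. ∎

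## 7 Main Theorems

**Theorem 7.1** *Let $A\in\mathbb R^{m\times N}$ be randomly signed, with arbitrary magnitudes. Suppose that each column has at least $d$ nonzero entries, where*

$$d\ge Cs^{3/2}\ln(2mN).$$

*With probability at least $1-\exp(-cd/\sqrt s)$, the following holds for all $s$-sparse $\mathbf x\in\mathbb R^N$ and all $s$-sparse $\mathbf e\in\mathbb R^m$. The vector $\mathbf y=A\mathbf x+\mathbf e$ determines $\mathbf x$, and a deterministic algorithm computes it*

1. *from $A,\mathbf y,s$ in polynomial time, if $A$ and $\mathbf y$ are rational;*
2. *from $A,\mathbf y,s,H$ in a number of arithmetic operations and comparisons polynomial in $m,N,\ln H$, if $A$ is real and the entries of $\mathbf x$ are fractions of height at most $H$.*

*The constants $C,c>0$ are absolute.*

**Proof.** Combine Theorem 4.1, for $k=5s$, with Theorem 5.1. Uniqueness follows from (11). ∎

**Remark 7.1** *Uniqueness alone needs only $d\ge Cs\ln(2mN)$. Indeed, Lemma 2.3 reduces a $2s$-sparse kernel vector to one determined by $2s$ rows. The other rows all vanish on it with probability at most $2^{2s-d}$, and a union bound concludes. The extra factor $\sqrt s$ in Theorem 7.1 comes from the term $k\Lambda$ in* (5).

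The next result removes this factor for a fixed vector. There is no restriction on the sizes of its entries.

**Theorem 7.2** *Let $A\in\mathbb R^{m\times N}$ be randomly signed, with all magnitudes at most $\kappa$. Suppose that each column has at least $d$ entries of magnitude at least $1$, where*

$$d\ge Cs\ln(2mN\kappa).$$

*There is a randomized algorithm, using a number of arithmetic operations and comparisons polynomial in $m,N,\kappa$, with the following property. For each fixed $s$-sparse $\mathbf x\in\mathbb R^N$, it returns $\mathbf x$ exactly from $A,A\mathbf x,s$ with probability at least $1-\exp(-cd/s)$, over the signs and its own coins.*

**Proof.** Split the rows into two blocks $A',A''$ by fair coin tosses. Except with probability $2Ne^{-d/8}$, each column has at least $d/4$ entries of magnitude at least $1$ in each block. Fix such a splitting, and let $S=\operatorname{supp}\mathbf x$.

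For $\mathbf w\in\mathbb R^S$ with $\|\mathbf w\|_\infty=1$, Lemma 2.1 gives $\mathbf P(\|A'\mathbf w\|_\infty<1)\le2^{-d/4}$. This sphere has a $1/(2s\kappa)$-net in the $\ell_\infty$-norm with at most $(1+4s\kappa)^s$ points. Hence, except with probability $e^{-cd}$,

$$\|A'\mathbf w\|_\infty\ge\tfrac12\|\mathbf w\|_\infty\qquad\text{for all }\mathbf w\in\mathbb R^S.\tag{13}$$

Fix $A'$ satisfying (13).

A *level set* is a set $T=\{j:|x_j|>t\}$ with $t\ge0$. For such a set, let $\mathbf z^T$ minimize $\|A'(\mathbf x-\mathbf z)\|_2$ among the vectors supported on $T$. Put

$$R_T=2\|A'(\mathbf x-\mathbf z^T)\|_\infty,\qquad a_T=\max_{j\notin T}|x_j|.$$

Both $\mathbf z^T$ and $R_T$ can be computed from the data once $T$ is known. By (13), and by comparing $\mathbf z^T$ with the restriction of $\mathbf x$ to $T$,

$$\|\mathbf x-\mathbf z^T\|_\infty\le R_T\le2ms\kappa\,a_T.$$

In particular, $R_T=0$ exactly when $T=S$, and then $\mathbf z^T=\mathbf x$.

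There are at most $s$ level sets $T\ne S$. For each of them, the $s$-sparse vector $(\mathbf x-\mathbf z^T)/R_T$ is independent of $A''$. Apply Theorem 6.1 to these vectors, with the matrix $A''$, with $\delta=1/(16ms^2\kappa)$, and with $\Lambda=cd/s$. Except with probability $4se^{-\Lambda}$, each application has fewer than $d/8$ exceptional rows.

For each $j$, take the median of the estimates $z_j^i$ over the rows of $A''$ with $b_{ij}\ge1$. Multiplying by $R_T$ and adding $\mathbf z^T$, we obtain $\hat{\mathbf x}$ with

$$\|\hat{\mathbf x}-\mathbf x\|_\infty\le\delta R_T\le\epsilon:=\frac{a_T}{8s}.$$

Sort the numbers $|\hat x_j|$, $j\notin T$, in decreasing order, appending zeros if necessary. The first is at least $a_T-\epsilon$ and the $(s+1)$st is at most $\epsilon$. The largest gap between consecutive numbers among these $s+1$ thus exceeds $2\epsilon$. Adding to $T$ the indices above this gap produces a strictly larger level set.

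Starting from $T=\emptyset$, the algorithm therefore visits only level sets and reaches $S$ in at most $s$ rounds. The failure probabilities sum to at most $\exp(-cd/s)$. ∎

We close with the consequences for independent entries, the setting of [8].

**Corollary 7.1** *Let $m\le N$, and let the entries of $A$ be independent and symmetric, with possibly different distributions.*

1. *If $\mathbf P(a_{ij}\ne0)\ge\beta$ for all $i,j$ and $m\ge C\beta^{-1}s^{3/2}\ln(2N)$, the conclusion of Theorem 7.1 holds with probability at least $1-2\exp(-c\beta m/\sqrt s)$.*
2. *If $\mathbf P(|a_{ij}|\ge1)\ge\beta$ and $\mathbf E|a_{ij}|^p\le K$ for all $i,j$ and some $p>0$, and if $m\ge C(\beta,p,K)\,s\ln(2N)$, then each fixed $s$-sparse vector is recovered exactly from $A\mathbf x$ with probability at least $1-3/N$. For fixed $p$ and $K$, the number of operations is polynomial in $N$.*

**Proof.** Condition on the magnitudes. By Chernoff's bound, the column condition of the relevant theorem holds with $d=\beta m/2$, except with probability $Ne^{-\beta m/8}$. In the second case, Markov's inequality shows that all magnitudes are at most $\kappa=(KN^3)^{1/p}$, except with probability $1/N$. Apply Theorem 7.1 or Theorem 7.2. ∎
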